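# A Bahadur Representation of the Kernel Support Vector Machine for Separable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo, Lee, Kim, and Park (2008) gave a Bahadur representation of the linear support vector machine for overlapping classes. We give one for the nonlinear machine when the classes are separable and meet along a smooth closed hypersurface in $\mathbb R^d$, $d\ge2$. The inputs are compactly supported, the kernel is Matérn of Sobolev order $m>\max(d,3)/2$, and there is no intercept. The penalty parameter vanishes polynomially, within a range that excludes the hard margin machine. We assume that a deterministic limit function is nondegenerate at the boundary. We verify this for all rotation invariant problems, and for every smooth boundary when $d\le5$ and $m>d+1/2$.

Uniformly along the boundary, the decision function equals a local average of the labels inside the margin, plus a bias and an explicitly bounded remainder. The last two are negligible for suitably small penalties, including every fixed cost parameter when $d\ge3$. In that case the estimated boundary is asymptotically normal around the true one, and its variance can be standardized by counting support vectors. We also obtain the exact asymptotic misclassification rate, which at fixed cost is a constant times $n^{-(4m-d-1)/(6m-3)}$.

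**Keywords:** Asymptotic Normality, Bahadur Representation, Equivalent Kernel, Radon Transform, Separable Classes

## 1. Introduction

Koo et al. (2008) showed that the coefficients of the linear support vector machine (SVM) are asymptotically a sum of independent terms. The Hessian in their representation is a Radon transform over the two margin hyperplanes. They left open the separable case and the nonlinear case, and they noted that their Hessian is not easy to estimate.

Later distribution theory has mostly stayed with linear rules and overlapping classes; see Wang, Yang, Chen, and Liu (2019) and Chang, Park, and Yan (2026). For kernel machines, Hable (2012) proved asymptotic normality when the loss is smooth and the penalty parameter has a positive limit. The functional Bahadur representation of Shang and Cheng (2013) allows a vanishing penalty, but also requires a smooth criterion. For separable classes there are upper bounds on the risk (Steinwart and Scovel, 2007; Hanneke and Kontorovich, 2026) and calculations for Gaussian feature models (Cui, Loureiro, Krzakala, and Zdeborová, 2022). The work closest to our setting is that of Paccolat, Spigler, and Wyart (2021). They predicted the learning curve of the hard margin machine by a scaling argument with two lengths, one across the boundary and one along it. None of these works gives the sampling distribution of a nonlinear SVM boundary for separable classes.

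In this paper we treat the separable and nonlinear cases together, for Matérn kernels and classes that touch along a smooth boundary. The hinge risk then has no minimizer in the kernel's Hilbert space, and the solution grows like $\lambda^{-1/3}$ as the penalty parameter $\lambda$ vanishes. We show that it nevertheless has a Bahadur representation on the boundary. This requires that its rescaled limit be nondegenerate and that $\lambda$ not vanish too quickly.

The two margins collapse onto the boundary, and the Hessian becomes a Radon transform over that curved surface. The score covariance converges to the same transform. Consequently the Hessian can be estimated by counting support vectors. Its interaction with the penalty produces a smoothing kernel on the boundary, analogous to the equivalent kernel of Silverman (1984) for splines.

The convexity argument of Pollard (1991), used by Koo et al., does not give uniform control over a growing number of smoothing windows. We use instead the boundedness of the dual variables, which forces the diverging part of the solution to be smooth. We combine this with two familiar devices: continuation in a parameter, in the manner of Leray and Schauder, and solving a restricted problem before checking the omitted terms, as in Wainwright (2009).

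Section 2 states the results and Section 3 works out an example. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Main Results

### 2.1 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set with smooth boundary $\Gamma$ and surface measure $dS$. Let $t(x)$ be the signed distance to $\Gamma$, positive in $\Omega$, and let $\nu=\nabla t$. A point near $\Gamma$ is written uniquely as $y+t\nu(y)$ with $y\in\Gamma$. The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$. We write $\mathcal X$ for the support of $X$ and $p$ for its density near $\Gamma$.

Fix $m>\max(d,3)/2$. The Matérn kernel $K$ has Fourier transform $(1+|\omega|^2)^{-m}$. Its Hilbert space is $\mathcal H=H^m(\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Laplace kernel is the case $m=(d+1)/2$. The SVM is

$$
\hat f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n[1-Y_if(X_i)]_++\frac\lambda2\|f\|^2. \tag{1}
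$$

A fixed cost $C_0$ corresponds to $\lambda=(C_0n)^{-1}$. Put

$$
k=d-1,\quad s=m-\tfrac12,\quad \varepsilon=\lambda^{1/3},\quad h=\varepsilon^{1/s},\quad N=n\varepsilon h^k,\quad \sigma=N^{-1/2}.
$$

Note that $s>1$ and $2s>k$. We shall see that $\varepsilon$ is the width of the margin, $h$ is the bandwidth along $\Gamma$, and $N$ is the order of the number of support vectors in one window.

Substituting $f=g/\varepsilon$ in (1) and dividing by $\varepsilon$ suggests the problem

$$
\text{minimize}\quad J(g)=\frac12\|g\|^2+\int_\Gamma\frac{p}{\partial_\nu g}\,dS
\quad\text{over } g\in\mathcal H \text{ with } tg\ge0 \text{ on }\mathcal X. \tag{2}
$$

Under (A1) and (A2) below, every admissible $g$ vanishes on $\Gamma$. Since $m>3/2$, it has a nonnegative normal derivative in $L^2(\Gamma)$. The functional $J$ is lower semicontinuous, strongly convex and not identically infinite, so it has a unique minimizer $g^*$. Define

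$$
a=\partial_\nu g^*,\qquad W=2p/a\qquad\text{on }\Gamma.
$$

When $g^*$ is regular and $u,v$ are supported near $\Gamma$,

$$
\int_\Gamma Wuv\,dS=2\int\delta(g^*(x))\,u(x)v(x)p(x)\,dx ,
$$

which is a Radon transform over the zero set of $g^*$. With $f=g^*/\varepsilon$, it is the limit of both $\varepsilon^{-1}\mathbb E[\delta(1-Yf)uv]$ and $\varepsilon^{-1}\mathbb E[1\{Yf\le1\}uv]$. These are the counterparts of the matrices $H$ and $G$ of Koo et al.

### 2.2 Asymptotics

We use the following conditions.

**(A1)** $\Gamma$ is $C^\infty$, and $Y=1$ if $X\in\Omega$ and $Y=-1$ otherwise.

**(A2)** $\mathcal X$ is compact, and $X$ has a positive $C^2$ density in a neighborhood of $\Gamma$. For some $c>0$ and $d_0\ge d$, $\mathbb P(|X-x|\le\ell)\ge c\ell^{d_0}$ for all $x\in\mathcal X$ and $0<\ell\le1$.

**(A3)** For some $c_0>0$, $g^*(x)/t(x)\ge c_0$ for all $x\notin\Gamma$ in a neighborhood of $\Gamma$.

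**(A4)** For some $c>0$, $n^{-3s/(s+k)+c}\le\lambda\le n^{-c}$ for all large $n$.

**Remark 1**

- The mass condition in (A2) holds if $X$ has a density bounded below on a Lipschitz domain with closure $\mathcal X$.
- (A3) keeps the limiting Hessian finite. It allows $g^*$ to touch zero away from $\Gamma$, so there may be support vectors far from the boundary.
- (A4) says that $\varepsilon\to0$ and $N\to\infty$ at polynomial rates. Every fixed cost satisfies it.

**Proposition 1** *Assume (A1) and (A2).*

*(a) (A3) holds if $\Omega$ and the law of $X$ are rotation invariant.*

*(b) (A3) holds if $d\le5$ and $m>d+1/2$, or if $d\in\{2,4\}$ and $m=d+1/2$.*

*(c) For fixed $\Omega$ and $\mathcal X$, (A3) is preserved by small uniform perturbations of $p$ on $\Gamma$.*

In particular, (A3) is automatic for the Matérn-$5/2$ kernel, $m=(d+5)/2$, in dimensions two, three and four.

For $z\in\Gamma$, define the equivalent kernel $\Psi_z\in\mathcal H$ by

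$$
\varepsilon^2\langle\Psi_z,v\rangle+\int_\Gamma W\Psi_zv\,dS=v(z)\qquad\text{for all }v\in\mathcal H. \tag{3}
$$

Let $\mathcal M=\{y+t\nu(y):y\in\Gamma,\ a(y)|t|<\varepsilon\}$ be the nominal margin, and set

$$
Z_n(z)=\frac1{n\varepsilon}\sum_{i=1}^n\Big(Y_i1_{\mathcal M}(X_i)\Psi_z(X_i)-\mathbb E\big[Y1_{\mathcal M}(X)\Psi_z(X)\big]\Big).
$$

Lemma 1 shows that there is a Hölder function $\beta$ on $\Gamma$ such that

$$
\langle g^*,v\rangle=\int_\Gamma\big(pa^{-2}\partial_\nu v-\beta v\big)\,dS \tag{4}
$$

for smooth $v$ supported near $\Gamma$. If $s>2$, define the bias function

$$
b=W^{-1}\big(\beta+a^{-2}\operatorname{div}(p\nu)-pa^{-3}\partial_\nu^2g^*\big).
$$

If $s\le2$, put $b=0$; terms of order $\varepsilon$ are then absorbed by the remainder below.

**Theorem 1** *Assume (A1)–(A4). There are $c,C,\delta>0$ such that the following hold with probability tending to one. First, $\|\varepsilon\hat f-g^*\|\le n^{-c}$. Second,*

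$$
\sup_{z\in\Gamma}\big|\hat f(z)-Z_n(z)-\varepsilon b(z)\big|\le C\rho_n,
\qquad \rho_n=n^{-c}(\sigma+\varepsilon)+(\varepsilon/h)^2. \tag{5}
$$

*Third, put $\hat t(z)=-\varepsilon(Z_n(z)+\varepsilon b(z))/a(z)$. For $z\in\Gamma$ and $|t|<\delta$, the value $\hat f(z+t\nu(z))$ has the sign of $t-\hat t(z)$ whenever $|t-\hat t(z)|>C\varepsilon\rho_n$.*

If $m>5/2$, then $(\varepsilon/h)^2=\varepsilon^{2-2/s}$ is polynomially smaller than $\varepsilon$. The remainder is then of smaller order than $\sigma+\varepsilon$ throughout the range (A4).

To describe the variance, put

$$
c_m=\frac1{2\pi}\int_{\mathbb R}\frac{dr}{(1+r^2)^m},\qquad
\kappa=\frac{c_m^{k/(2s)}}{(2\pi)^k}\int_{\mathbb R^k}\frac{d\omega}{(1+|\omega|^{2s})^2},\qquad
V=\kappa W^{k/(2s)-1}.
$$

**Theorem 2** *Assume (A1)–(A4), $\varepsilon=O(\sigma)$ and $(\varepsilon/h)^2=o(\sigma)$. For every $z\in\Gamma$,*

$$
\sigma^{-1}\big(\hat f(z)-\varepsilon b(z)\big)\to N(0,V(z))
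$$

*in distribution, with independent limits at distinct points. If $t_n$ is any zero of $t\mapsto\hat f(z+t\nu(z))$ in $(-\delta,\delta)$, then*

$$
(\varepsilon\sigma)^{-1}\big(t_n+\varepsilon^2b(z)/a(z)\big)\to N\big(0,V(z)/a(z)^2\big).
$$

The bias can be ignored when

$$
\varepsilon+(\varepsilon/h)^2=o(\sigma). \tag{6}
$$

At fixed cost, $\sigma=C_0^{1/2}\varepsilon^{1-k/(2s)}$, so (6) holds if $2m+d>6$. This covers every Matérn kernel when $d\ge3$.

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and define

$$
\hat W(x)=\frac{\#\{i:Y_i\hat f(X_i)\le1,\ |X_i-x|\le h\}}{\omega_kN},\qquad
T_n(x)=\sqrt{N/\kappa}\;\hat W(x)^{1/2-k/(4s)}\,\hat f(x).
$$

**Corollary 3** *Assume (A1)–(A4) and (6). Then $T_n(z)\to N(0,1)$ in distribution for every $z\in\Gamma$. For every $A>1$,*

$$
\mathbb P\Big(\sup_\Gamma|T_n|\le A\sqrt{2k\log(1/h)}\Big)\to1.
$$

**Remark 2** The statistic $T_n$ is computed from one SVM fit and needs no further tuning. Sets of the form $\{x:|\hat f(x)|<1,\ |T_n(x)|\le q\}$ therefore give pointwise and simultaneous confidence sets for the true boundary.

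Finally, let $R(f)=\mathbb P(Yf(X)\le0)$ for a new observation.

**Theorem 4** *Assume (A1)–(A4) and (6). Then*

$$
\frac{R(\hat f)}{\varepsilon\sigma}\to A^*=\sqrt{\frac\kappa{2\pi}}\int_\Gamma W^{1/2+k/(4s)}\,dS
$$

*in probability. In particular, at fixed cost and with $2m+d>6$,*

$$
R(\hat f)=(A^*+o_{\mathbb P}(1))\,C_0^{1/2}\,(C_0n)^{-(4m-d-1)/(6m-3)}.
$$

For the Laplace kernel with $d\ge3$, the last exponent is $(d+1)/(3d)$.

## 3. An Illustrative Example

Take $d=3$ and $m=2$, so that $K(x)=e^{-|x|}/(8\pi)$. Let $\Omega$ be the unit ball and let $X$ be uniform on a larger concentric ball, with density $p$.

The function $g^*$ is radial. Among radial functions with value zero and normal derivative $a$ on $\Gamma$, the one of least norm solves $(1-\Delta)^2g=0$ off $\Gamma$. With $r=|x|$, it is

$$
g(x)=
\begin{cases}
a\,\dfrac{\cosh1\,\sinh r-r\sinh1\,\cosh r}{(\sinh1\cosh1-1)\,r},&r\le1,\\[2ex]
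-a\,(r-1)e^{1-r}/r,&r\ge1.
\end{cases}
$$

It has the required signs, because $\tanh r\ge r\tanh1$ on $[0,1]$. Its squared norm is $4\pi qa^2$, where

$$
q=2+\frac{2\sinh^21}{\sinh1\cosh1-1}\approx5.396.
$$

Minimizing $2\pi qa^2+4\pi p/a$ gives $a=(p/q)^{1/3}$ and $W=2q^{1/3}p^{2/3}$. Also $c_m=1/4$ and $\kappa=4^{-2/3}/(9\sqrt3)$. At fixed cost, Theorems 2 and 4 give

$$
n^{1/9}\hat f(z)\to N\big(0,\kappa C_0^{7/9}W^{-1/3}\big)\quad(z\in\Gamma),\qquad
n^{4/9}R(\hat f)\to\sqrt{8\pi\kappa}\;W^{5/6}C_0^{1/18}.
$$

## 4. Proofs

### 4.1 Technical Lemmas

Throughout, $c$ and $C$ are positive constants independent of $n$. From line to line $c$ may decrease and $C$ may increase. "With high probability" means with probability tending to one. We write $P_n$ and $P$ for the empirical and true laws.

Choose $\delta$ so that normal coordinates exist on $\{|t|\le2\delta\}$ and the local assumptions in (A2) and (A3) hold there. Put

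$$
U=\{|t|\le\delta/2\},\quad F=\mathcal X\cap\{|t|\ge\delta\},\quad T=4/c_0,\quad \mathcal B=\{|t|\le T\varepsilon\},\quad \tau=t/\varepsilon.
$$

A sample point in $\mathcal B$ has coordinates $(y_i,\tau_i)$. Fix $g_0\in C_c^\infty(\mathbb R^d)$ with $g_0/t\ge1$ on $\mathcal X\setminus\Gamma$. Put $\xi=2s-k>0$, and fix $\theta>0$ such that

$$
\theta<\min(1,\xi/2,2s-2),\qquad 2\theta\le1-\max(k,2)/(2s).
$$

Write $B^\gamma_{q,q'}$ for the Besov spaces, and $\mathcal C^\gamma=B^\gamma_{\infty,\infty}$, which is the Hölder space for noninteger $\gamma>0$. Besides the usual embedding, trace and interpolation inequalities, we use three standard facts; see Taylor (2011, Chapters 7 and 13) and Triebel (1992, Chapters 4 and 6).

**(F1)** Let $A$ be a classical pseudodifferential operator on $\mathbb R^d$ of order $\mu<-1$, with principal symbol $a_\mu$. Then $\phi\mapsto A(\phi\,dS)|_\Gamma$ is a classical operator on $\Gamma$ of order $\mu+1$, with principal symbol $(2\pi)^{-1}\int a_\mu(y,\omega+r\nu)\,dr$.

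**(F2)** An operator with symbol in $S^\mu_{1,0}$ maps $B^\gamma_{q,q'}$ boundedly to $B^{\gamma-\mu}_{q,q'}$, for $1\le q,q'\le\infty$.

**(F3)** For $\gamma<0$, the map $\phi\mapsto\phi\,dS$, which is the adjoint of the trace, sends $B^\gamma_{q,q'}(\Gamma)$ boundedly to $B^{\gamma-1+1/q}_{q,q'}(\mathbb R^d)$.

By (F1), $\phi\mapsto K*(\phi\,dS)|_\Gamma$ is elliptic with principal symbol $c_m|\omega|^{-2s}$. It is positive definite, so it has an inverse $L$ of order $2s$. The extension of least norm of $\phi\in H^s(\Gamma)$ is $\mathcal E\phi=K*((L\phi)\,dS)$. It satisfies $\langle\mathcal E\phi,v\rangle=(L\phi,v|_\Gamma)$, where $(\cdot,\cdot)$ is the pairing on $\Gamma$. By (F2) and (F3),

$$
\mathcal E:\mathcal C^\gamma(\Gamma)\to\mathcal C^\gamma(\mathbb R^d),\qquad
\mathcal E:B^\gamma_{1,1}(\Gamma)\to B^{\gamma+1}_{1,1}(\mathbb R^d)\qquad(0<\gamma<2s) \tag{7}
$$

are bounded. The orthogonal projection onto $\mathcal H_0=\{v\in\mathcal H:v|_\Gamma=0\}$ is $\Pi v=v-\mathcal E(v|_\Gamma)$.

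Let $\mathcal Dw\in\mathcal H$ represent the functional $v\mapsto\int_\Gamma w\,\partial_\nu v\,dS$. For the operator $w\mapsto\mathcal Dw|_\Gamma$, the integrand in (F1) is odd in $r$, so the leading symbol vanishes. Hence

$$
w\mapsto L(\mathcal Dw|_\Gamma)\quad\text{has order zero and is bounded on }\mathcal C^\theta(\Gamma). \tag{8}
$$

We also use a Littlewood–Paley decomposition $K=\sum_{j\ge0}K_j$ with nonnegative frequency cutoffs. For every $A$,

$$
|\nabla^iK_j(x)|\le C2^{j(i-\xi)}(1+2^j|x|)^{-A},\qquad i=0,1. \tag{9}
$$

The first lemma gives the regularity of the limit.

**Lemma 1** *Assume (A1)–(A3). If $v\in\mathcal H_0$ and $t(g^*+v)\ge0$ on $F$, then*

$$
\langle g^*,v\rangle-\int_\Gamma pa^{-2}\partial_\nu v\,dS\ge0. \tag{10}
$$

*There is a finite signed measure $\mu^*$ on $F$ such that $g^*=\Pi(\mathcal D(pa^{-2})+K*\mu^*)$. Moreover $g^*\in\mathcal C^{2s-1}(U)$, and (4) holds with*

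$$
\beta=L\big((\mathcal D(pa^{-2})+K*\mu^*)|_\Gamma\big)\in\mathcal C^\theta(\Gamma).
$$

*Proof.* By (A3), $a\ge c_0$. If $v$ is also $C^1$ near $\Gamma$, then $g^*+rv$ is admissible for small $r>0$, and differentiating $J$ gives (10). Such functions are dense in $\mathcal H_0$, since by (7) they include $\Pi C_c^\infty$. Adding a small multiple of $g_0$ to an approximation restores the constraint on $F$. Thus (10) holds in general.

Call the left side of (10) $\Theta(v)$. It is nonnegative whenever $tv\ge0$ on $F$, so $|\Theta(v)|\le\delta^{-1}\Theta(g_0)\sup_F|v|$. The Hahn–Banach and Riesz theorems give $\Theta(v)=\int v\,d\mu^*$ on $\mathcal H_0$. This is the formula for $g^*$, and writing out $\Pi$ gives (4).

For bounded $w$, (9) bounds the $j$th dyadic piece of $\mathcal Dw$ by $C2^{j(1-\xi-k)}=C2^{-j(2s-1)}$. The function $K*\mu^*$ is smooth near $U$. The regularity statements now follow from (7) and (8). ■

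In particular, $W\in\mathcal C^\theta(\Gamma)$ is bounded above and away from zero.

Put $\Lambda=\varepsilon^2L+W$. By (3), $\Psi_z=\mathcal E\psi_z$ with $\psi_z=\Lambda^{-1}\delta_z$. Let $\Phi$ be the function on $\mathbb R^k$ with Fourier transform $(|\omega|^{2s}/c_m+W(z))^{-1}$, and let $\Phi_h=h^{-k}\Phi(\cdot/h)$. In graph coordinates over the tangent plane at $z$, put $\tilde\psi_z=\chi\Phi_h$, where $\chi$ is a fixed cutoff equal to one near zero.

To control Hölder norms we use the test functions

$$
\mathcal T=\{\Psi_z:z\in\Gamma\}\cup\big\{(h/|z-z'|)^\theta(\Psi_z-\Psi_{z'}):z\ne z'\in\Gamma\big\}.
$$

Let $B_l$ be the balls of radius $2h$ centered on a maximal $h$-separated subset of $\Gamma$.

**Lemma 2** *Assume (A1)–(A4). Then $\sup_z\|\psi_z-\tilde\psi_z\|_{L^1(\Gamma)}\le Ch^\theta$. For $\Psi\in\mathcal T$, $|t|\le2h$ and $j=0,1,2$,*

$$
\int_\Gamma|\partial_t^j\Psi(y+t\nu)|\,dS\le Ch^{-j},\qquad h^k\sum_l\sup_{B_l}|\Psi|\le C. \tag{11}
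$$

*For every $A$, the class $\mathcal T$ has an $n^{-A}$-net of polynomial size in the supremum norm on $\mathcal B$.*

*Proof.* Near zero, the Fourier transform of $\Phi$ differs from a constant by a function whose derivatives of order $i$ are $O(|\omega|^{2s-i})$. At infinity it is a symbol of order $-2s$. A dyadic decomposition shows that $\Phi\in B^\gamma_{1,1}$ for $\gamma<2s$ and $x_j\Phi\in B^\gamma_{1,1}$ for $\gamma<2s+1$. Since $2s>k$, $\Phi$ is also bounded and belongs to $H^s$. By scaling,

$$
\|\Phi_h\|_{B^{2s-1}_{1,1}}+\|x_j\Phi_h\|_{B^{2s}_{1,1}}\le Ch^{1-2s},\qquad
\int|x|^\theta|\Phi_h|\,dx\le Ch^\theta. \tag{12}
$$

Let $\chi'$ be a cutoff in the chart, equal to one near the support of $\chi$. The operator $(1-\chi')L\chi$ is smoothing. Expanding the symbol at $x=0$ and commuting the factors $x_j$ to the right gives

$$
\chi'L\chi=c_m^{-1}(1-\Delta)^s+\sum_{j=1}^kA_jx_j+A_0 .
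$$

Here $A_j$ has order $2s$ and $A_0$ has order $2s-1$, uniformly in $z$. The difference $(1-\Delta)^s-(-\Delta)^s$ is an $L^1$ convolution plus an operator of order $2s-2$. Now $\varepsilon^2=h^{2s}$ and $(h^{2s}c_m^{-1}(-\Delta)^s+W(z))\Phi_h=\delta_0$. So (F2), (12) and $B^0_{1,1}\subset L^1$ give

$$
\Lambda\tilde\psi_z=\delta_z+e_z,\qquad\|e_z\|_{L^1}\le Ch^\theta.
$$

Thus $\tilde\psi_z=\psi_z+\int\psi_y\,e_z(y)\,dS(y)$. The finite number $\sup_z\|\psi_z\|_{L^1}$ is therefore at most $C/(1-Ch^\theta)$, and the first assertion follows.

The identity $\psi_z=h^{-2s}L^{-1}(\delta_z-W\psi_z)$ gives $\|\psi_z\|_{B^{2s}_{1,\infty}}\le Ch^{-2s}$. Likewise, if $|w|\le1$, the function $\Lambda^{-1}w(z)=(\psi_z,w)$ is bounded by $C$ and has $\mathcal C^{2s}$ norm at most $Ch^{-2s}$. Its Lipschitz constant is then at most $C/h$. By duality,

$$
\|\psi_z-\psi_{z'}\|_{L^1}\le Cr,\qquad r=\min(1,|z-z'|/h).
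$$

For $0<\gamma\le\max(k,2)$, interpolation between $L^1$ and $B^{2s}_{1,\infty}$ yields

$$
\|\psi_z\|_{B^\gamma_{1,1}}\le Ch^{-\gamma},\qquad
\|\psi_z-\psi_{z'}\|_{B^\gamma_{1,1}}\le Cr^{2\theta}h^{-\gamma}.
$$

By (7), the derivatives of $\Psi\in\mathcal T$ up to order $j+1$ have $L^1(\mathbb R^d)$ norm at most $Ch^{-j}$, for $j=1,2,k$. The $L^1$ trace inequality gives the first bound in (11) for $j=1,2$. Integration in $t$ gives it for $j=0$. The second bound follows by summing Sobolev's inequality

$$
\sup_{B_l}|\Psi|\le C\big(h^{-d}\|\Psi\|_{L^1(B_l)}+\|\nabla^d\Psi\|_{L^1(B_l)}\big).
$$

The same argument gives $\sup_{\mathcal B}|\Psi_z-\Psi_{z'}|\le Ch^{-k}r^{2\theta}$. Hence the zero function, together with a polynomially fine grid of pairs $(z,z')$, provides the net. ■

We now omit the observations between $\mathcal B$ and $F$ and add a penalty on the boundary values. For $0<u\le1$, let $f=f_u$ minimize

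$$
l_u(f)=\frac{\varepsilon^2}2\|f\|^2+\frac1{n\varepsilon}\sum_{X_i\in\mathcal B\cup F}[1-Y_if(X_i)]_++\frac{1-u}{2u}(\Lambda\phi,\phi),\qquad\phi=f|_\Gamma.
$$

There are $\alpha_i\in[0,1]$, equal to one if $Y_if(X_i)<1$ and to zero if $Y_if(X_i)>1$, such that

$$
\varepsilon^2\langle f,v\rangle+\frac{1-u}u(\Lambda\phi,v|_\Gamma)=\frac1{n\varepsilon}\sum_{X_i\in\mathcal B\cup F}\alpha_iY_iv(X_i),\qquad v\in\mathcal H. \tag{13}
$$

Write $f=\mathcal E\phi+g/\varepsilon$ with $g\in\mathcal H_0$, and define

$$
M=\sup_\Gamma|\phi|+h^\theta\sup_{z\ne z'}\frac{|\phi(z)-\phi(z')|}{|z-z'|^\theta},\qquad
\mu_F=\frac1{n\varepsilon^2}\sum_{X_i\in F}\alpha_iY_i\delta_{X_i}.
$$

In the next three lemmas (A1)–(A4) are assumed, and neither the events nor the constants depend on $u$.

**Lemma 3** *With high probability, $l_u(f)\le C$ and $\mu_F$ has total variation at most $C$. There is also $g_1\in\mathcal H_0$ such that*

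$$
\|g_1\|_{\mathcal C^{2s-1}(U)}\le C,\qquad\|g-g_1\|^2\le C\sigma,\qquad
\|f-g_1/\varepsilon\|_{\mathcal C^\theta(\mathbb R^d)}\le C(M+\sigma)h^{-\theta}.
$$

*In particular, for $x=y+t\nu(y)\in U$,*

$$
|f(x)-\phi(y)-g_1(x)/\varepsilon|\le C(M+\sigma)(|t|/h)^\theta. \tag{14}
$$

*Proof.* By Chernoff's inequality and a union bound, with high probability

$$
\#\{i:X_i\in\mathcal B,\ |y_i-y|\le\ell\}\le C(n\varepsilon\ell^k+\log n)\qquad\text{for all }y\in\Gamma,\ \ell>0. \tag{15}
$$

Then $l_u(f)\le l_u(g_0/\varepsilon)\le C$, so $\|g\|\le C$. Taking $v=g_0$ in (13), where all terms of the sum are nonnegative, bounds the total variation of $\mu_F$ by $\langle g,g_0\rangle/\delta$.

For $v\in\mathcal H_0$, (13) says that

$$
g=\Pi\big(K*\mu_{\mathcal B}+K*\mu_F\big),\qquad
\mu_{\mathcal B}=\frac1{n\varepsilon^2}\sum_{X_i\in\mathcal B}\alpha_iY_i(\delta_{X_i}-\delta_{y_i}).
$$

Define $\ell_0\le h$ by $n\varepsilon\ell_0^k=\log n$. The number of segments $[y_i,X_i]$ that meet a ball of radius $\ell$ obeys the bound (15). For $2^{-j}\ge\ell_0$, integrate the gradient bound (9) along these segments. For $2^{-j}<\ell_0$, bound the two endpoints separately. Since $0\le\alpha_i\le1$, this gives

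$$
\sup|K_j*\mu_{\mathcal B}|\le
\begin{cases}
C2^{-j(2s-1)},&2^{-j}\ge\ell_0,\\
C(n\varepsilon^2)^{-1}2^{-j\xi}\log n,&2^{-j}<\ell_0.
\end{cases}
$$

Let $V_1$ and $V_2$ be the sums of $K_j*\mu_{\mathcal B}$ over these two ranges. Then $V_1$ is bounded in $\mathcal C^{2s-1}$. Since $(n\varepsilon^2)^{-1}h^\xi=\varepsilon/N$ and $N^{-1}\log n\le\sigma$,

$$
\sup|V_2|\le C\varepsilon\sigma,\qquad\|V_2\|_{\mathcal C^\theta}\le C\varepsilon\sigma h^{-\theta}.
$$

The frequency cutoff defining $V_2$ lies in $[0,1]$, and $\mu_{\mathcal B}$ has total variation at most $C/\varepsilon$. Therefore $\|V_2\|^2\le\int V_2\,d\mu_{\mathcal B}\le C\sigma$.

Take $g_1=\Pi(V_1+K*\mu_F)$. Then $g-g_1=\Pi V_2$ and $f-g_1/\varepsilon=\mathcal E\phi+\Pi V_2/\varepsilon$. The assertions follow from (7) and the smoothness of $K$ away from zero. ■

Put $a_1=\partial_\nu g_1|_\Gamma$ and $\beta_1=L\big((\mathcal D(pa_1^{-2})+K*\mu_F)|_\Gamma\big)$, the latter whenever $a_1>0$.

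**Lemma 4** *Fix $0<\gamma<2s-1$. With high probability, $M\le1$ implies*

$$
\|\varepsilon f-g^*\|+\|g_1-g^*\|_{\mathcal C^\gamma(U)}+\sup_\Gamma|\beta_1-\beta|\le n^{-c}.
$$

*Proof.* Partition $\Gamma$ into cells of diameter at most $\ell=hN^{-1/(2k)}$ and area comparable to $\ell^k$. Over each cell, consider the sums of $1$, $|\tau_i|$ and $Y_i$ over the sample points in $\mathcal M$. By Bernstein's inequality, with high probability all these sums are within $n^{-c}\,n\varepsilon\ell^k$ of their means. The functions $a_1$ and $\phi$ are bounded and vary by $O(n^{-c})$ on a cell. Hence

$$
\frac1{n\varepsilon}\sum_{X_i\in\mathcal M}\big(1-a_1(y_i)|\tau_i|-Y_i\phi(y_i)\big)
=\int_\Gamma p\Big(\frac2a-\frac{a_1}{a^2}\Big)dS+O(n^{-c}).
$$

The same holds with $(a,0)$ in place of $(a_1,\phi)$. The function $g^*/\varepsilon+g_0/\delta$ vanishes on $\Gamma$ and has no hinge loss on $F$. Comparing $f$ with it gives $l_u(f)\le J(g^*)+O(n^{-c})$.

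On $\mathcal B$, (14) gives $f=\phi+a_1\tau+O(n^{-c})$. We also have $[1-Yf]_+\ge1_{\mathcal M}(1-Yf)$ and $\langle\varepsilon f,g^*\rangle=\langle g,g^*\rangle$. Therefore

$$
l_u(f)\ge J(g^*)+\tfrac12\|\varepsilon f-g^*\|^2+\Theta(g_1-g^*)-O(n^{-c}), \tag{16}
$$

where $\Theta$ is the left side of (10).

To bound $\Theta$ from below, we show that $g_1$ nearly satisfies the constraint on $F$. By (A2), Chernoff's inequality and a union bound, with high probability every ball of radius $\varepsilon^{1/d_0}$ centered on $F$ contains at least $cn\varepsilon$ sample points of $F$. The function $\varepsilon f$ is bounded in $\mathcal H\subset\mathcal C^\theta$, and $l_u(f)\le C$ gives

$$
\sum_{X_i\in F}[-Y_i\varepsilon f(X_i)]_+\le Cn\varepsilon^2.
$$

It follows that $\operatorname{sign}(t)\,\varepsilon f\ge-C\varepsilon^{\theta/d_0}$ on $F$. By Lemma 3, $g_1+n^{-c}g_0$ then satisfies the sign constraint on $F$. So (10) gives $\Theta(g_1-g^*)\ge-O(n^{-c})$, and (16) gives $\|\varepsilon f-g^*\|\le n^{-c}$.

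Consequently $g-g^*$ and $g_1-g^*$ are $O(n^{-c})$ in $\mathcal H$, and hence uniformly. Interpolation with the $\mathcal C^{2s-1}(U)$ bounds gives the second estimate. In particular $a_1-a=O(n^{-c})$ in $\mathcal C^\theta(\Gamma)$.

Finally, $\int v\,d(\mu_F-\mu^*)=\langle g-g^*,v\rangle$ for smooth $v$ vanishing on $U$. Apply this to derivatives of $K(y-\cdot)$, $y\in\Gamma$, multiplied by a cutoff that vanishes on $U$ and equals one on $F$. It shows that $K*(\mu_F-\mu^*)$ is $O(n^{-c})$ in every $C^j(\Gamma)$. Together with (8), this gives the third estimate. ■

Choose $\eta=n^{-c_1}$, with $c_1>0$ so small that Lemma 4 gives $\sup|a_1-a|\le\eta$ and that

$$
\sigma\sqrt{\log n}+\varepsilon+(\varepsilon/h)^2=o(\eta). \tag{17}
$$

Write $Z(\Psi)=\varepsilon^{-1}(P_n-P)(Y1_{\mathcal M}\Psi)$. The next lemma linearizes (13).

**Lemma 5** *With high probability, $M\le\eta$ implies that, uniformly over $\Psi\in\mathcal T$ with trace $\psi$,*

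$$
u^{-1}(\Lambda\phi,\psi)=Z(\Psi)+\varepsilon(Wb,\psi)+O(\rho),\qquad
\rho=n^{-c}(M+\sigma+\varepsilon)+(\varepsilon/h)^2.
$$

*Proof.* Since $\Psi=\mathcal E\psi$, equation (13) becomes

$$
u^{-1}(\Lambda\phi,\psi)=(W\phi,\psi)+\frac1{n\varepsilon}\sum_{X_i\in\mathcal B}\alpha_iY_i\Psi(X_i)+\varepsilon\int\Psi\,d\mu_F. \tag{18}
$$

*Step 1: locating the margins.* Put $a'=\partial_\nu^2g^*|_\Gamma$ if $s>2$, and $a'=0$ otherwise. On $\mathcal B$,

$$
f(y+\varepsilon\tau\nu)=\phi+a_1\tau+\tfrac12\varepsilon a'\tau^2+O(\rho).
$$

For $s>2$, this follows from (14), because $g_1$ is bounded in $C^3(U)$ and is within $n^{-c}$ of $g^*$ in $C^2(U)$. For $s\le2$, it follows from (14) because $\nabla g_1$ is uniformly Hölder of exponent $2-2/s<2s-2$.

Define

$$
w=\frac\phi a+\frac{\varepsilon a'}{2a^3},\qquad\tau_\pm=\frac1{a_1}\mp w.
$$

Then $\tau_\pm=1/a+O(\eta)$. Writing $Y=\operatorname{sign}\tau$, substitution gives

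$$
Yf-1=(a_1+O(\varepsilon))(|\tau|-\tau_Y)+O(\rho). \tag{19}
$$

So $\alpha_i=1\{|\tau_i|<\tau_{Y_i}(y_i)\}$, except possibly within $C\rho$ of the threshold.

*Step 2: the empirical remainder.* Partition $\Gamma$ into cells $Q$ of diameter at most $\ell=h\eta^{1/(2k)}$ and area comparable to $\ell^k$. On each cell, $w$ is within $O(\rho)$ of a constant. The function $1/a_1$ is within $C\ell^\gamma$ of a Taylor polynomial, for any noninteger $0<\gamma<2s-2$. Taking $\gamma$ close to $2s-2$ makes $\ell^\gamma\le h^{2s-2}=(\varepsilon/h)^2$.

Hence, for each cell and each label,

$$
1\{|\tau_i|<\pi_1(y_i)\}\le\alpha_i\le1\{|\tau_i|<\pi_2(y_i)\}. \tag{20}
$$

Here $\pi_1,\pi_2$ are polynomials of bounded degree and bounded coefficients. On $Q$ they are within $C\rho$ of the relevant $\tau_\pm$ and within $C\eta$ of $1/a$.

Let $S_Q$ be the supremum of $|\Psi|$ over the part of $\mathcal B$ above $Q$. By (11), $\sum_Q\ell^kS_Q\le C$. Fix a label $e$, a polynomial $\pi$ with $|\pi-1/a|\le C\eta$ on $Q$, and the positive or negative part $\Psi^\pm$ of $\Psi$. The function

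$$
G=\Psi^\pm\,1\{y\in Q,\ Y=e\}\big(1\{|\tau|<\pi(y)\}-1\{|\tau|<1/a(y)\}\big)
$$

is bounded by $S_Q$ and is nonzero with probability at most $C\varepsilon\eta\ell^k$. Since $n\varepsilon\ell^k=N\eta^{1/2}$, Bernstein's inequality gives

$$
\varepsilon^{-1}|(P_n-P)G|\le C\ell^kS_Q\big(\sigma\eta^{1/4}\sqrt{\log n}+\sigma^2\eta^{-1/2}\log n\big),
$$

outside an event whose probability is any prescribed negative power of $n$.

Take a union bound over the cells, the net in Lemma 2, and polynomially fine brackets for the coefficients of $\pi$. The estimate then holds for all such $G$ at once, up to an arbitrarily small polynomial error. Since $\sigma\le\eta$, its sum over the cells is $O(n^{-c}\sigma)$. Moving a threshold by $C\rho$ changes $\varepsilon^{-1}PG$ by at most $C\rho\ell^kS_Q$. So (20) gives

$$
\frac1{n\varepsilon}\sum_{X_i\in\mathcal B}\alpha_iY_i\Psi(X_i)
=Z(\Psi)+\varepsilon^{-1}P\big(Y\Psi\,1\{|\tau|<\tau_Y(y)\}\big)+O(\rho). \tag{21}
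$$

*Step 3: the mean.* Let $\tilde p(y,t)$ be the density of $X$ with respect to $dS\,dt$. At $t=0$, $\tilde p=p$ and $\partial_t\tilde p=\operatorname{div}(p\nu)$. Expand $\tilde p\Psi$ to first order in $t$. By (11), the remainder has $L^1(\Gamma)$ norm $O((\varepsilon/h)^2)$ for $|t|\le T\varepsilon$. Up to this error, the middle term on the right of (21) is

$$
\int_\Gamma\Big((\tau_+-\tau_-)p\psi+\frac\varepsilon2(\tau_+^2+\tau_-^2)\,\partial_t(\tilde p\Psi)\Big)dS.
$$

Here $\tau_+-\tau_-=-2w$ and $(\tau_+^2+\tau_-^2)/2=a_1^{-2}+w^2$. By (11), the term with $w^2$ is $O(\rho)$. The integral therefore equals

$$
-(W\phi,\psi)+\varepsilon\big(a^{-2}\operatorname{div}(p\nu)-pa'a^{-3},\psi\big)+\varepsilon\int_\Gamma pa_1^{-2}\partial_\nu\Psi\,dS+O(\rho).
$$

Finally, by Lemma 4,

$$
\int_\Gamma pa_1^{-2}\partial_\nu\Psi\,dS+\int\Psi\,d\mu_F
=\langle\mathcal E\psi,\mathcal D(pa_1^{-2})+K*\mu_F\rangle=(\beta_1,\psi)=(\beta,\psi)+O(n^{-c}).
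$$

Substitution in (18) proves the lemma for $s>2$. For $s\le2$, the remaining terms of order $\varepsilon$ are $O((\varepsilon/h)^2)$. ■

### 4.2 Proof of Theorem 1

By (11), each summand of $Z(\Psi)$ is $O(1/N)$, and $Z(\Psi)$ has variance $O(1/N)$. Bernstein's inequality and the net in Lemma 2 give

$$
\sup_{\Psi\in\mathcal T}|Z(\Psi)|\le C\sigma\sqrt{\log n}
$$

with high probability. We work on this event and on those of Lemmas 3–5.

Since $(\Lambda\phi,\psi_z)=\phi(z)$, we have $M\le2\sup_{\mathcal T}|(\Lambda\phi,\psi)|$. Suppose $M\le\eta$. Apply Lemma 5 and absorb the term $n^{-c}M$ to obtain

$$
M\le C\big(\sigma\sqrt{\log n}+\varepsilon+(\varepsilon/h)^2\big)\le\eta/2, \tag{22}
$$

where the last inequality is (17).

By strong convexity, $u\mapsto f_u$ is continuous in $\mathcal H\subset\mathcal C^\theta$, so $M$ is continuous in $u$. The bound $l_u(f_u)\le C$ shows that $M\to0$ as $u\to0$, for fixed $n$. By (22), $M$ never lies in $(\eta/2,\eta]$. Hence (22) holds for every $u\in(0,1]$.

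Take $u=1$. Lemma 4 gives $g_1/t\ge c_0-o(1)$ on $U\setminus\Gamma$. For $T\varepsilon<|t|\le\delta/2$, (14) and $\varepsilon\le h$ then give

$$
\operatorname{sign}(t)f\ge(c_0-o(1))|\tau|-o(1)>1.
$$

For $\delta/2\le|t|<\delta$, the same conclusion follows from (A3) and the uniform convergence of $\varepsilon f$ to $g^*$. The omitted hinge terms are nonnegative, and they all vanish at $f_1$. Therefore $f_1=\hat f$.

The first assertion is now Lemma 4. For the second, apply Lemma 5 with $\Psi=\Psi_z$. By Lemma 2, (12) and $\int\Phi=1/W(z)$, we have $(Wb,\psi_z)=b(z)+O(h^\theta)$. By (22), $\rho\le C\rho_n$ after decreasing $c$. This proves (5).

On $\mathcal B$, (14) and Lemma 4 give

$$
\hat f(z+\varepsilon\tau\nu)=\phi(z)+(a(z)+O(n^{-c}))\tau+O(\rho_n).
$$

Together with (5), (22) and the signs just found outside $\mathcal B$, this proves the third assertion. ■

### 4.3 Proofs of Theorem 2, Corollary 3 and Theorem 4

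*Theorem 2.* By (11), $|\Psi_z|\le Ch^{-k}$ on $\mathcal B$, and for $|t|\le T\varepsilon$,

$$
\int_\Gamma|\Psi_z(y+t\nu)^2-\psi_z(y)^2|\,dS\le Ch^{-k}\varepsilon/h.
$$

Lemma 2 also gives $\|\psi_z-\tilde\psi_z\|_{L^2}^2\le Ch^{\theta-k}$. The set $\mathcal M$ has thickness $2\varepsilon/a$, and centering changes the variance by $O(1/n)$. Thus, uniformly in $z$,

$$
\sigma^{-2}\operatorname{Var}Z_n(z)=h^k\int_\Gamma W\psi_z^2\,dS+o(1)\to W(z)\int\Phi^2=V(z),
$$

where the last equality is Plancherel's identity.

The $L^1$ mass of $\psi_z$ outside any fixed neighborhood of $z$ tends to zero. So the normalized covariances at distinct points tend to zero. The summands are $O(\sigma^2)=o(\sigma)$, and the Lindeberg theorem applies. Since $\rho_n=o(\sigma)$, both conclusions follow from Theorem 1. ■

*Corollary 3.* By (19) and the proof of Theorem 1, within $\{|t|<\delta\}$ the set $\{Y\hat f\le1\}$ lies between the deterministic sets $\{a|\tau|<1\mp C\eta\}$. The intersection of either set with the ball of radius $h$ about $z$ has expected count $N\omega_k(W(z)+o(1))$, because $\varepsilon=o(h)$. Chernoff's inequality, applied to slightly larger and smaller balls on a fine grid, gives $\sup_\Gamma|\hat W-W|\to0$ in probability. The first assertion now follows from Theorem 2.

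For the second, take a grid on $\Gamma$ with mesh $h(\log n)^{-1/\theta}$. It has $h^{-k+o(1)}$ points. By (22), $\hat f$ is within $o(\sigma)$ of its value at the nearest grid point. For $x=O(\sqrt{\log n})$, Bernstein's inequality gives

$$
\mathbb P\big(|Z_n(z)|>x\sigma\sqrt{V(z)}\big)\le2e^{-(1-o(1))x^2/2}
$$

uniformly in $z$. A union bound and (5) finish the proof. ■

*Theorem 4.* By Theorem 1 and (6), the probability of an error in $\{|t|<\delta\}$ is

$$
\int_\Gamma p|\hat t|\,dS+o_{\mathbb P}(\varepsilon\sigma)=\frac\varepsilon2\int_\Gamma W|Z_n|\,dS+o_{\mathbb P}(\varepsilon\sigma).
$$

The variables $Z_n(z)/\sigma$ have uniformly bounded fourth moments, and independent normal limits at distinct points. Computing the first two moments by dominated convergence gives

$$
\frac1{2\sigma}\int_\Gamma W|Z_n|\,dS\to\frac1{\sqrt{2\pi}}\int_\Gamma W\sqrt V\,dS=A^*\qquad\text{in }L^2.
$$

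It remains to bound the errors on $F$. By (13), $\varepsilon\hat f-K*\mu_F$ is the convolution of $K$ with a distribution supported in $\mathcal B$. This distribution is bounded in $H^{-m}$, so the difference has bounded derivatives of all orders near $F$. By (F2), $K*\mu_F$ is bounded in $B^{2m}_{1,\infty}$. Thus $\varepsilon\hat f$ agrees on $F$ with a member of a fixed ball of that space.

Since $2m>d$, on a bounded domain this ball has an $\varepsilon/3$-net in the supremum norm whose size has logarithm at most $C\varepsilon^{-d/(2m)}$ (Edmunds and Triebel, 1996, Section 3.3). For $G$ in the net, put $E_G=\{X\in F,\ YG(X)\le\varepsilon/3\}$. By Chernoff's inequality, with high probability

$$
P(E_G)\le2P_n(E_G)+C(\varepsilon^{-d/(2m)}+\log n)/n
$$

for all such $G$. If $G$ is the element closest to $\varepsilon\hat f$, then $E_G$ contains all errors on $F$, and every sample point in $E_G$ has $\alpha_i=1$. The bound on $\mu_F$ therefore gives $P_n(E_G)\le C\varepsilon^2$.

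Finally, $1/n=\varepsilon\sigma^2h^k$ and $k/s\ge d/(2m)$. The error probability on $F$ is thus $O(\varepsilon^2+\varepsilon\sigma^2\log n)=o(\varepsilon\sigma)$. ■

### 4.4 Proof of Proposition 1

(a) By uniqueness, $g^*$ is radial. Its profile belongs to $H^m_{\rm loc}(0,\infty)\subset C^1$. The slope $a$ is constant on each sphere in $\Gamma$, and it is positive because $J(g^*)<\infty$.

(b) The inequality $J(g^*+rg_0)\ge J(g^*)$ gives

$$
\int_\Gamma\frac{p\,\partial_\nu g_0}{a(a+r\partial_\nu g_0)}\,dS\le\langle g^*,g_0\rangle+\frac r2\|g_0\|^2.
$$

Letting $r\downarrow0$ shows that $\int_\Gamma a^{-2}\,dS<\infty$. By Sobolev embedding, $g^*\in C^1$ and $a\in C^{k/2}(\Gamma)$, where $k/2\le2$. If the nonnegative function $a$ vanished at $z$, then $a(y)\le C|y-z|^{k/2}$ and the integral would diverge. So $a>0$ on $\Gamma$, which implies (A3).

(c) Relax (2) in two ways. Replace $1/r$ by its tangent line for $r<c_0/2$, and minimize over $g\in\mathcal H_0$ with the sign constraint on $F$ only. By (10), the relaxed minimizer at the original $p$ is $g^*$. By strong convexity, the relaxed minimizer depends continuously on $p$ in $\mathcal H$.

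The modified function has a bounded derivative, so the proof of Lemma 1 bounds these minimizers in $\mathcal C^{2s-1}(U)$. For nearby $p$ they are therefore close to $g^*$ in $C^1(U)$ and uniformly, and they satisfy $g/t\ge c_0/2$ for $0<|t|\le\delta$. Such a function is admissible in (2), and the two objectives agree at it. The relaxed objective is nowhere larger than $J$, so this function also minimizes $J$. ■

## 5. Discussion

Under (A1)–(A4), the soft margin SVM acts on the boundary as a kernel smoother of the labels inside its margin. Its bandwidth has order $\lambda^{1/(3s)}$, and its local width and variance are determined by the single Radon density $W$. That density is also the limiting density of the support vectors, which makes inference simpler here than for overlapping classes.

Several cases are not covered. The linearization needs many support vectors per window, so it does not apply to the hard margin machine. We have verified (A3) only in the cases of Proposition 1, and we do not know whether it can fail for rough kernels or in high dimension. For $m\le5/2$, the remainder $(\varepsilon/h)^2$ is too large to identify the bias. The Gaussian kernel would require a different argument, because ours relies on an elliptic operator of finite order.
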